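# THE PRICE OF A SCALAR REWARD IN CRITERION-AWARE FACTORIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator that checks an output against binary criteria can report every label, or only the number of passes. We determine the cost of the second choice when the goal is to maximize the expected pass rate over $m$ two-level factors. Each criterion follows a logistic factorial model of fixed order, with logits bounded by $H$. With the labels, $\mathrm{poly}(m,e^H,1/\eta)$ queries find an $\eta$-optimal configuration. With the score alone, the minimax number of queries is $(em/D)^{\Theta(D)}$, where $D=\min\{m,e^{\Theta(H)}\log(1/\eta)\}$. The gap can be exponential even for independent labels and no interactions: polynomially many labeled queries reach pass rate $1-o(1)$, while $e^{\Omega(m)}$ scores are needed to exceed $m^{-2}$. We then remove the logistic assumption. For every class of criteria closed under aliasing and complementation, a scalar reward can be optimized with polynomially many queries at each accuracy if and only if fixed reweightings of the low-order factorial effects approximate the class uniformly.

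## 1 INTRODUCTION

Black-box generative systems are often tuned against a checklist. Anonymous (2026) model a prompt transformation as a configuration $\delta$ of $m$ two-level factors. They fit a logistic response surface $p_q(\delta)$ to each of $Q$ binary criteria and maximize an average of these surfaces. Their premise is that criterion-level labels carry information that a scalar reward loses, and their guarantee is for an algorithm that sees all the labels.

The objective in their theorem and experiment is nevertheless the mean of one scalar, the checklist score. This raises two questions. How many more queries does an optimizer need if it sees only that score? And is low-order factorial structure merely a convenient assumption, or must every efficiently optimizable class have it?

Two features make the first question delicate. The usual way to hide an optimum is to make the reward constant on most of the domain, but a sum of logistic functions of one variable cannot be constant on an interval without being constant everywhere. Moreover, a score reveals more than its mean. When the labels are independent, its distribution determines the entire multiset of pass probabilities.

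The paper makes the following contributions.

- We determine the logarithm of the minimax query complexity under score feedback, up to constant factors and the constant multiplying $H$ (Theorem 1). The complexity is $m^{\Theta(\log(1/\eta))}$ for fixed $H$, and it grows doubly exponentially in $H$ until it reaches $2^{\Theta(m)}$.
- We prove an exponential separation between labels and scores with independent labels, equal weights and main effects only (Theorem 2). The construction hides the whole distribution of the score.
- We characterize scalar-reward optimization for general classes of criteria (Theorem 3). If any algorithm attains accuracy $\eta$ with $o(m^{D+1})$ queries, then effects of order at most $D$ represent every response in the class to any accuracy above $\eta$.

**Related works.** The closest result is by Chen et al. (2025), who separate outcome feedback from per-step feedback exponentially in a two-step decision process with generalized linear rewards. Their instance relies on the flat part of a ReLU, as does the bandit lower bound of Dong et al. (2021). Our upper bound shows that, at fixed accuracy, no such separation exists for logistic criteria with bounded logits, and our lower bound identifies what replaces it. Xue et al. (2026) compare vector feedback with feedback on one chosen objective, where the gap is at most the number of objectives.

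Huang et al. (2021) and Rajaraman et al. (2023) prove lower bounds for ridge rewards that vanish to high order, and we use the same hidden-direction principle. Cancelling low-degree terms in a sum of neurons is a technique from statistical-query lower bounds (Diakonikolas et al., 2020; Goel et al., 2020). Those bounds concern prediction by a restricted class of algorithms, whereas ours hold for every algorithm that chooses its own queries. Our estimator reweights the low-degree algorithm of Linial et al. (1993). For exact degree-$D$ polynomials, van Doornmalen et al. (2026) show that uniform estimation takes $\Theta(m^{D+1})$ noisy queries at fixed accuracy.

Linear methods are known to be optimal or nearly optimal over convex symmetric classes (Smolyak's lemma; see Bakhvalov, 1971, and Donoho, 1994). Novak (1988) relates optimization over such classes to uniform approximation. Theorem 3 combines Smolyak's lemma with a blow-up in the spirit of Vondrák (2013) to identify the query exponent with an interaction order.

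## 2 PROBLEM FORMULATION

We code configurations as $\delta\in\mathcal D=\{-1,1\}^m$. This gives the same polynomials of each degree as the coding $\{0,1\}^m$. A query at $\delta$ produces labels $A_1,\dots,A_Q\in\{0,1\}$ with means $p_q(\delta)$. Given the past, their joint law depends only on $\delta$. The objective is

$$V(\delta)=\frac1Q\sum_{q=1}^Q p_q(\delta).$$

Under *criterion feedback* the algorithm observes $(A_1,\dots,A_Q)$. Under *score feedback* it observes $S=\sum_qA_q$ exactly. More generally, a *scalar reward* is any $Y\in[0,1]$ with mean $V(\delta)$, such as $S/Q$.

An algorithm with budget $N$ makes $N$ queries and returns $\widehat\delta$. It may be adaptive, randomized and computationally unbounded. It *attains accuracy $\eta$* on a class if, on every instance of the class,

$$\mathbb P\big(V(\widehat\delta)\ge\max_\delta V(\delta)-\eta\big)\ge 2/3 .$$

## 3 METHOD

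For $I\subseteq[m]$, let $\chi_I(\delta)=\prod_{i\in I}\delta_i$. Every $F:\mathcal D\to\mathbb R$ has a unique expansion $\sum_I\theta_I\chi_I$ into factorial effects. Write $F^{=j}$ for the part with $|I|=j$, and put $d_D=\sum_{j\le D}\binom mj$. For multipliers $\lambda=(\lambda_0,\dots,\lambda_D)$, define

$$\mathcal R_\lambda V=\tfrac12+\sum_{j=0}^D\lambda_j\,\big(V-\tfrac12\big)^{=j}. \tag{1}$$

Algorithm 1 estimates this function from a non-adaptive random design.

---

**Algorithm 1** Reweighted factorial estimation from a scalar reward

**Require:** order $D$, multipliers $\lambda$, budget $N$

1. Draw $\delta_1,\dots,\delta_N$ independently and uniformly, and observe rewards $Y_1,\dots,Y_N$.
2. For $|I|\le D$, compute $\widehat\theta_I=N^{-1}\sum_s(Y_s-\frac12)\chi_I(\delta_s)$.
3. **Return** a maximizer of $\widehat V=\frac12+\sum_{|I|\le D}\lambda_{|I|}\widehat\theta_I\chi_I$.

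---

One could instead approximate the sigmoid by a polynomial and treat the remainder as misspecification. General guarantees then multiply a remainder of size $e^{-cD}$ by $\sqrt{d_D}$, which is of order $m^{D/2}$ (Lattimore et al., 2020). Suitable multipliers avoid this loss.

To choose them, define the *profile* of $F$ at $\delta$ by

$$g_{F,\delta}(\rho)=\sum_j\rho^jF^{=j}(\delta). \tag{2}$$

For $\rho\in[-1,1]$, this equals $\mathbb E F(\delta')$, where the signs $\delta'_i$ are independent with means $\rho\delta_i$. The low-order effects give the first Taylor coefficients of the profile at $0$, and $F(\delta)$ is its value at $1$. The multipliers carry out this analytic continuation. They are given explicitly in (5).

## 4 MINIMAX ANALYSIS OF SCALAR FEEDBACK

Let $\sigma(u)=(1+e^{-u})^{-1}$. The first two theorems use the following model.

**(A1) Logistic factorial criteria.** Each $p_q$ equals $\sigma(f_q)$, where $f_q$ has degree at most $k$ and $\max_\delta|f_q(\delta)|\le H$. No restriction is placed on the dependence among the labels of one query.

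The case $k=2$ is the response model of Anonymous (2026). Let $N_{\rm crit}$ and $N_{\rm score}$ be the least budgets that attain accuracy $\eta$ under (A1) for every $Q$, with criterion and score feedback respectively. The algorithm knows $m,k,H,Q$ and $\eta$. Define

$$\Phi_m(D)=\begin{cases}D\log(em/D),&0<D\le m,\\ m,&D>m.\end{cases}$$

This function is nondecreasing and concave, tends to $0$ at $0$, and satisfies $d_D\le e^{\Phi_m(D)}$.

**Theorem 1 (The price of a score).** *There are absolute constants $c,C,\eta_0>0$ such that, for all $k\ge1$, $H\ge1$ and $2^{-m}\le\eta\le\eta_0$,*

$$N_{\rm crit}\le C\,d_k^2\,e^{2H}/\eta^2, \tag{3}$$

*whereas*

$$c\,\Phi_m\Big(e^{cH}\log\frac1\eta\Big)\le\log N_{\rm score}\le C\,\Phi_m\Big(e^{CkH}\log\frac1\eta\Big). \tag{4}$$

*The lower bound uses main effects only. Algorithm 1 attains the upper bound from any scalar reward, and for any convex combination of the criteria.*

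The bound (3) is a standard likelihood estimate, included for comparison. The new statement is (4). For fixed $k$ and $H$, and $\log(1/\eta)\le\sqrt m$, it reads

$$N_{\rm score}=m^{\Theta(\log(1/\eta))}.$$

Thus, at $\eta=1/m$, scores already cost superpolynomially more than labels when $H=1$.

Our proof of the factor $\log(1/\eta)$ in the lower bound uses dependent labels. The growth in $H$ does not need them, and it holds at nearly the largest possible error.

**Theorem 2 (Independent labels).** *There are absolute constants $H_0,c_1>0$ with the following property. For every $m$ and $H\ge H_0$, there are instances indexed by $v\in\mathcal D$ that satisfy (A1) with $k=1$, with independent labels and a common $Q\le me^{H/2}$, and whose objectives satisfy*

$$V_v(v)\ge1-e^{-H/50}.$$

*For uniformly random $v$, every algorithm with $N$ score queries satisfies*

$$\mathbb P\big(V_v(\widehat\delta)>e^{-H/50}\big)\le3(N+1)\exp\big\{-c_1\Phi_m(e^{H/100})\big\}.$$

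In this construction, almost all criteria are copies of one logistic function that increases toward $v$. On their own they would reveal $v$ quickly. The remaining small fraction masks them. It arranges the score as a sum of two nearly Gaussian counts whose shifts cancel to very high order.

**Corollary 1 (Exponential separation).** *Let $H=100\log m$, with $m$ large. On the instances of Theorem 2, criterion feedback finds a configuration of value at least $1-2m^{-2}$ with polynomially many queries. Score feedback needs $e^{\Omega(m)}$ queries to find one of value above $m^{-2}$. Both statements refer to success probability $2/3$.*

This follows from (3) and Theorem 2. The logarithmic size of $H$ is necessary: for fixed $k$ and $\eta$, the bound (4) gives $\log N_{\rm score}=m^{o(1)}$ whenever $H=o(\log m)$.

We now remove the logistic assumption. Let $\mathcal P=(\mathcal P_n)_{n\ge1}$, where $\mathcal P_n$ is a nonempty set of functions $\{-1,1\}^n\to[0,1]$. We require two closure properties.

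**(A2) Aliasing.** If $p\in\mathcal P_n$, then $\delta\mapsto p(s_1\delta_{i_1},\dots,s_n\delta_{i_n})$ belongs to $\mathcal P_m$ for all $m$, all signs $s_j$ and all indices $i_j\in[m]$. Thus factors may be renamed, reversed or tied together.

**(A3) Complementation.** If $p\in\mathcal P_n$, then $1-p\in\mathcal P_n$.

Examples include factorial models with any symmetric link and decision trees of bounded size. Let $N_{\mathcal P}(m,\eta)$ be the least budget that attains accuracy $\eta$ for every scalar reward whose mean lies in the convex hull of $\mathcal P_m$. For an integer $D\ge0$, define the *factorial residual*

$$\operatorname{res}_D(\mathcal P)=\inf_{\lambda\in\mathbb R^{D+1}}\ \sup_{n\ge1,\ p\in\mathcal P_n}\|p-\mathcal R_\lambda p\|_\infty .$$

**Theorem 3 (Low-order structure is necessary and sufficient).** *Suppose (A2) and (A3) hold. Fix $D\ge0$ and $\eta>0$, and let $m\to\infty$.*

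*(a) If $\eta>2\operatorname{res}_D(\mathcal P)$, then Algorithm 1 attains accuracy $\eta$ with $O(m^{D+1})$ queries.*

*(b) If $\eta<\operatorname{res}_D(\mathcal P)$, then $N_{\mathcal P}(m,\eta)=\Omega(m^{D+1})$, already for Bernoulli rewards.*

*The implied constants may depend on $\mathcal P$, $D$ and $\eta$.*

**Corollary 2 (Universality of factorial estimation).** *Under (A2) and (A3), $N_{\mathcal P}(m,\eta)$ is polynomially bounded in $m$ for each fixed $\eta>0$ if and only if $\operatorname{res}_D(\mathcal P)\to0$. If any adaptive algorithm attains accuracy $\eta$ with $O(m^\gamma)$ queries, where $\gamma\ge0$, then Algorithm 1 attains every fixed accuracy above $2\eta$ with $O(m^{\lfloor\gamma\rfloor+1})$ queries.*

To see this, apply (b) and then (a) with $D=\lfloor\gamma\rfloor$.

Ordinary polynomial approximability cannot replace the residual. The functions $\frac12\pm\max\{0,\beta^\top\delta-\frac12\}$ with $\|\beta\|_1\le1$ satisfy (A2) and (A3), and they have uniform polynomial approximations whose degree does not depend on $m$. Yet Lemma 3 below, with $\tau=1/2$, shows that they need exponentially many queries at every accuracy below $1/2$.

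## 5 CASE STUDY: A NINE-ITEM CHECKLIST

The lower bounds above allow the number of criteria to grow. Short checklists also give large polynomial gaps.

**Proposition 1.** *Fix $k\ge1$, $H\ge1$ and an odd $Q\ge3$. There is $\eta>0$ such that attaining accuracy $\eta$ from the score of $Q$ criteria satisfying (A1) requires $\Omega(m^{kQ})$ queries.*

Anonymous (2026) use nine equally weighted criteria with pairwise interactions. For that model, criterion feedback needs $O(m^4)$ queries at fixed accuracy. Score feedback needs $\Omega(m^{18})$ at a sufficiently small fixed accuracy. This is a worst-case statement about growth in $m$, and it makes no prediction for their seven-factor data.

Theorem 1 also applies to averaging over base prompts. Suppose a single criterion is logistic for each base prompt separately, and the optimizer pools labels from randomly drawn prompts without using their identities. Its feedback is then Bernoulli with mean $V$, an average of logistic functions. Such feedback can be simulated from $S/Q$, so the lower bound in (4) holds. A logistic model for each prompt is therefore a much weaker assumption than a logistic model for the pooled pass probability.

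## 6 CONCLUSION

Criterion labels can reduce the cost of optimization from exponential to polynomial, even when only their sum matters. For logistic factorial criteria, discarding the labels raises the effective interaction order from $k$ to $e^{\Theta(H)}\log(1/\eta)$. For every class closed under aliasing and complementation, efficient scalar-reward optimization forces a low-order factorial representation.

Our bounds count queries, and we have not optimized their constants. Three questions remain open: the sharp constant multiplying $H$, the exact exponent for fixed $Q$, and the dependence on $\eta$ when labels are independent.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper uses no data or experiments. The appendices contain the proofs.

## REFERENCES

Anonymous. Criterion-aware factorial optimization with applications in black-box text-to-image systems. Submission to ICLR 2027, 2026.

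N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.

I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*, 2021.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

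H. Fawzi, J. Saunderson, and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19, 2019.

S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. In *ICML*, 2020.

B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

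N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42, 2013.

B. Xue, J. Cheng, Y. Wan, and S. Qiu. When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577, 2026.

## A UPPER BOUNDS IN THEOREM 1

### A.1 Criterion feedback

Let $d=d_k$ and $z(\delta)=(\chi_I(\delta))_{|I|\le k}$. The uniform average of $zz^\top$ is the identity. By Carathéodory's theorem, the identity is a convex combination of at most $d^2$ of these matrices, with weights $\pi_i$. Query the corresponding configurations $\lceil B\pi_i\rceil$ times each. This uses at most $B+d^2$ queries and gives $G=\sum_sz_sz_s^\top\succeq B\cdot\mathrm{Id}$.

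Fix a criterion with coefficient vector $\beta$. Let $\widehat\beta$ minimize its logistic loss $\ell$ over the compact convex set $\{\beta':\max_\delta|z(\delta)^\top\beta'|\le H\}$. On this set, $\nabla^2\ell\succeq\mu_HG$, where $\mu_H=\sigma'(H)\ge e^{-H}/4$. First-order optimality gives

$$\mu_H\|\widehat\beta-\beta\|_G^2\le\langle\nabla\ell(\widehat\beta)-\nabla\ell(\beta),\widehat\beta-\beta\rangle\le\|\nabla\ell(\beta)\|_{G^{-1}}\|\widehat\beta-\beta\|_G .$$

We have $\mathbb E\|\nabla\ell(\beta)\|_{G^{-1}}^2\le d/4$, $\|z(\delta)\|_{G^{-1}}^2\le d/B$ and $\sigma'\le1/4$. Hence

$$\mathbb E\|\widehat p_q-p_q\|_\infty\le\frac{d}{8\mu_H\sqrt B}.$$

The same bound holds for the average $\widehat V$ of the fitted surfaces, whatever the dependence among criteria. A maximizer of $\widehat V$ loses at most $2\|\widehat V-V\|_\infty$. Markov's inequality with $B=d^2/(\mu_H\eta)^2$ proves (3). ∎

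A single label of a chosen criterion per query also suffices for a budget polynomial in $m$, $d$, $e^H$ and $1/\eta$. By Hoeffding's inequality and a union bound, the average of $O(m/\eta^2)$ randomly chosen criteria approximates $V$ uniformly, and these criteria can be fitted one at a time. The separation is therefore not caused by the number of bits per query.

### A.2 Scalar feedback

**Lemma 1.** *Suppose $|\lambda_j|\le\Lambda$ for all $j$, where $\Lambda\ge1$, and let $0<\epsilon\le1$. With $N\ge C\Lambda^2d_Dm/\epsilon^2$ queries, Algorithm 1 attains accuracy $2(\|V-\mathcal R_\lambda V\|_\infty+\epsilon)$.*

*Proof.* For fixed $\delta$, the quantity $\widehat V(\delta)-\frac12$ is the average of the independent variables

$$(Y_s-\tfrac12)\sum_{|I|\le D}\lambda_{|I|}\chi_I(\delta_s)\chi_I(\delta).$$

They have mean $\mathcal R_\lambda V(\delta)-\frac12$ and absolute value at most $\Lambda d_D$. By orthonormality, their second moment is at most $\Lambda^2d_D$. Bernstein's inequality and a union bound over $\mathcal D$ give $\|\widehat V-\mathcal R_\lambda V\|_\infty\le\epsilon$ with probability at least $2/3$. ∎

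We continue the profile by composing it with a map from the unit disc and truncating the Taylor series, a standard device (see Barvinok, 2016). Put

$$h=\frac1{2kH},\qquad\varrho(w)=\sin\Big(\frac{4h}\pi\operatorname{artanh}w\Big),\qquad w_*=\tanh\frac{\pi^2}{8h}.$$

Writing $[w^l]$ for the $l$-th Taylor coefficient at $0$, define

$$\lambda_j=\sum_{l=0}^Dw_*^l\,[w^l]\varrho(w)^j. \tag{5}$$

**Lemma 2.** *Let $H\ge1$. The multipliers (5) satisfy $|\lambda_j|\le4^D$. If $V$ is a convex combination of criteria satisfying (A1), then*

$$\|V-\mathcal R_\lambda V\|_\infty\le2He^{5kH}\exp(-De^{-5kH}).$$

*Proof.* Let $\mathcal E_s=\{\sin\theta:|\operatorname{Im}\theta|\le s\}$, a filled ellipse with foci $\pm1$. We use two classical facts of Bernstein (Trefethen, 2013, Chapter 8).

- If a function is analytic and bounded by $M$ on $\mathcal E_s$, its $l$-th Chebyshev coefficient is at most $2Me^{-ls}$ in absolute value.
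- A polynomial of degree $l$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{ls}$ on $\mathcal E_s$.

The odd function $\sigma(Hy)-\frac12=\frac12\tanh(Hy/2)$ is bounded by $\frac12$ on the strip $|\operatorname{Im}y|\le\pi/(2H)$, which contains $\mathcal E_{1/H}$. With $T_l$ the Chebyshev polynomials, it follows that

$$\sigma(f_q)-\tfrac12=\sum_{l\ge1}a_lT_l(f_q/H),\qquad|a_l|\le e^{-l/H}.$$

The function $T_l(f_q/H)$ has degree at most $kl$ and is bounded by $1$ on $\mathcal D$. Its profiles therefore have degree at most $kl$ and are bounded by $1$ on $[-1,1]$. Consequently, every profile $g$ of $V-\frac12$ satisfies

$$\sup_{\mathcal E_h}|g|\le\sum_{l\ge1}e^{-l/H+klh}\le2H.$$

The map $\varrho$ sends the open unit disc into $\mathcal E_h$, with $\varrho(0)=0$ and $\varrho(w_*)=1$. By Cauchy's estimate, all Taylor coefficients of $g\circ\varrho$ have modulus at most $2H$. For the profile at $\delta$, the value of $g\circ\varrho$ at $w_*$ is $V(\delta)-\frac12$. By (5), the value of its degree-$D$ Taylor polynomial there is $\mathcal R_\lambda V(\delta)-\frac12$. The difference is at most $2Hw_*^D/(1-w_*)$, and $1-w_*\ge e^{-5kH}$.

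Finally, $|\varrho|\le\cosh h\le2$ gives $|\lambda_j|\le(D+1)2^D\le4^D$. ∎

Take $D=\lceil e^{5kH}\log(8He^{5kH}/\eta)\rceil$, so that $\log(1/\eta)\le D\le e^{CkH}\log(1/\eta)$. If $D\le m$, Lemmas 1 and 2 with $\epsilon=\eta/4$ give $\log N=O(\Phi_m(D))$. If $D>m$, use order $m$ with all multipliers equal to $1$. There is then no bias, and $\log N=O(m+\log(1/\eta))=O(m)$. This proves the upper bound in (4). ∎

## B HIDING A CONFIGURATION

For $v\in\mathcal D$, put $t_v(\delta)=\langle v,\delta\rangle/m$. In each of our hard families, the feedback at $\delta$ has law $P_{t_v(\delta)}$, for a collection of laws $(P_t)_{t\in[-1,1]}$ that does not depend on $v$. Let $Z$ be the average of $m$ independent uniform signs.

**Lemma 3.** *For uniform $v$, every algorithm with budget $N$ and every $\tau\in(0,1)$ satisfy*

$$\mathbb P\big(|t_v(\widehat\delta)|>\tau\big)\le2(N+1)e^{-m\tau^2/2}+\min\Big\{N\sup_{|t|\le\tau}\mathrm{TV}(P_t,P_0),\ \sqrt{\tfrac N2\,\mathbb E\big[\mathrm{KL}(P_0\|P_Z)\mathbf 1_{|Z|\le\tau}\big]}\Big\}.$$

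*Proof.* Let $\mathcal B_v$ be the event that some query, or the output, has $|t_v|>\tau$. Replacing $P_t$ by $P_0$ for $|t|>\tau$ does not change the probability of $\mathcal B_v$. Call the resulting transcript law $\mathbb P'_v$.

Let $\mathbb P_0$ be the transcript law when all answers come from $P_0$. Under this law, the queries and the output are independent of $v$. Hoeffding's inequality bounds the average of $\mathbb P_0(\mathcal B_v)$ by $2(N+1)e^{-m\tau^2/2}$.

It remains to bound the average of $\mathrm{TV}(\mathbb P_0,\mathbb P'_v)$. Coupling the answers one at a time gives the first term in the minimum. The chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_v')$, followed by Pinsker's and Jensen's inequalities, gives the second. ∎

**Choice of scale.** Given a real $D\in[1,m]$, set

$$r=\log(em/D),\qquad\Phi=Dr=\Phi_m(D),\qquad\tau=e^{-r/4}/100. \tag{6}$$

Then $\Phi\ge\log(em)$ and $m\tau^2=10^{-4}De^{r/2-1}\ge\Phi/20000$. With $c_1=1/40000$, Lemma 3 gives

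$$\sup_{|t|\le\tau}\mathrm{TV}(P_t,P_0)\le e^{-\Phi}\quad\Longrightarrow\quad\mathbb P\big(|t_v(\widehat\delta)|>\tau\big)\le3(N+1)e^{-c_1\Phi}. \tag{7}$$

The derivative of $\log\tanh(y/2)$ is $1/\sinh y\ge e^{-y}/y$. Integrating over $[a\tau,a/100]$ shows that, for every $a>0$,

$$\tanh(a\tau/2)\le\tanh(a/2)\,\exp\big(-re^{-a/100}/4\big). \tag{8}$$

**Rounded labels.** When dependence is allowed, we use systematic sampling (Madow, 1949). Draw $W$ uniformly from $[0,1)$ and set

$$A_q=\Big\lfloor W+\sum_{j\le q}p_j\Big\rfloor-\Big\lfloor W+\sum_{j<q}p_j\Big\rfloor .$$

These labels are binary with means $p_q$, and their sum is $S=\lfloor W+QV\rfloor$. Two such scores with means $s$ and $s'$ have total variation distance at most $|s-s'|$.

## C PROOF OF THEOREM 2

We need a sum of sigmoids with unit weights that is linear to high order and contains many copies of a prescribed sigmoid. The starting point is the Gauss-quadrature form of the Padé approximants of the logarithm (see Fawzi et al., 2019). We obtain integer weights by moving the nodes with a fixed-point argument, as is done for spherical designs (Bondarenko et al., 2013).

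**Lemma 4 (Masking).** *Let $n\ge2$ and $K\ge0$ be integers, and let $L\ge4n^{11}$. Suppose $x_0\in(-1,1)$ satisfies $K(1-|x_0|)\le L/(2n^{10})$. There is a list $(x_q)$, consisting of $K$ copies of $x_0$ and at most $5Ln^2$ further points with $1-|x_q|\ge1/(2n^2)$, such that*

$$\sum_q(1-x_q^2)R(x_q)=2L\int_{-1}^1R(x)\,dx\qquad\text{whenever }\deg R\le n-2. \tag{9}$$

*Put $b_q=2\operatorname{artanh}x_q$ and $M(z)=\sum_q\sigma(z-b_q)$. For $|\operatorname{Im}z|<\pi/2$ and $w=\tanh(z/2)$,*

$$|M(z)-M(0)-Lz|\le\frac{4L|w|^n}{1-|w|}. \tag{10}$$

*Proof.* Let $\xi_i$ and $\omega_i$ be the nodes and weights of $n$-point Gauss–Legendre quadrature, which is exact through degree $2n-1$. Let $\ell_i$ be the Lagrange polynomials at these nodes. Then $\int_{-1}^1\ell_i^2=\omega_i$ and $\sum_i\omega_i=2$.

Expansion in Legendre polynomials gives $\|R\|_\infty^2\le\frac{n^2}2\int_{-1}^1 R^2$ for $\deg R<n$, with the norm taken on $[-1,1]$. Markov's polynomial inequality states that $\|R'\|_\infty\le(\deg R)^2\|R\|_\infty$. Apply both to $\ell_i$. Also apply the second to the $n$-th Legendre polynomial, whose modulus attains its maximum $1$ at $\pm1$. This gives

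$$\omega_i\ge2n^{-2},\qquad\|\ell_i\|_\infty\le n,\qquad\|\ell_i'\|_\infty\le n^3,\qquad1-|\xi_i|\ge n^{-2}.$$

Set $\mu_i=2L\omega_i/(1-\xi_i^2)$ and $\nu_i=\lceil\mu_i\rceil$. Then $\nu_i\ge4L/n^2$ and $\sum_i\nu_i\le5Ln^2$.

For a polynomial $F$, let $F^\circ$ be $F$ minus its affine interpolant at $\pm1$. Define

$$\mathcal L(F)=\sum_i(\mu_i-\nu_i)F^\circ(\xi_i)-KF^\circ(x_0).$$

We seek $\Delta\in[-n^{-7},n^{-7}]^n$ such that

$$\sum_i\nu_i\big[F(\xi_i+\Delta_i)-F(\xi_i)\big]=\mathcal L(F)\qquad\text{whenever }\deg F\le n. \tag{11}$$

Both sides vanish on constants, so it suffices to treat antiderivatives $F_j$ of the $\ell_j$. For these, (11) says $\Delta=\Psi(\Delta)$, where

$$\Psi_j(\Delta)=\frac1{\nu_j}\Big[\mathcal L(F_j)-\sum_i\nu_i\int_{\xi_i}^{\xi_i+\Delta_i}\big(\ell_j(x)-\ell_j(\xi_i)\big)\,dx\Big].$$

Since $|(F_j^\circ)'|\le2n$, we have $|F_j^\circ(x)|\le2n(1-|x|)$. Therefore $|\mathcal L(F_j)|\le2n^2+Ln^{-9}\le\frac32Ln^{-9}$. On the stated cube,

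$$|\Psi_j(\Delta)|\le\frac{n^2}{4L}\Big[\frac32Ln^{-9}+5Ln^2\cdot\frac{n^3n^{-14}}2\Big]=n^{-7}.$$

Brouwer's theorem now gives a solution of (11).

Add $\nu_i$ copies of each $\xi_i+\Delta_i$ to the $K$ copies of $x_0$. The new points have distance at least $n^{-2}-n^{-7}\ge1/(2n^2)$ from $\pm1$. For $F=(1-x^2)R$ we have $F^\circ=F$, so (11) becomes $\sum_qF(x_q)=\sum_i\mu_iF(\xi_i)=2L\int_{-1}^1 R$. This is (9).

For (10), note that $|w|<1$. The addition formula for $\tanh$ gives

$$M(z)-M(0)=\sum_q\frac{(1-x_q^2)w}{2(1-x_qw)},\qquad\text{while}\qquad Lz=L\int_{-1}^1\frac{w\,dx}{1-xw}.$$

By (9), these two power series in $w$ agree through degree $n-1$. Each of their coefficients has modulus at most $2L$, where for the first series we use (9) with $R=1$. Summing the tails proves (10). ∎

**The instances.** The remaining inequalities in this section hold for all $H\ge H_0$, where $H_0$ is a sufficiently large absolute constant. Set

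$$n=\lfloor e^{H/40}\rfloor,\qquad L=4mn^{11},\qquad K=Ln^3,\qquad x_0=\tanh(H/6).$$

Lemma 4 applies because $1-x_0\le2e^{-H/3}\le1/(2n^{13})$. Denote its offsets by $b_q^+$ and its sum by $M_+$. Apply the lemma again with the same $n$ and $L$ but no prescribed copies, obtaining $b_q^-$ and $M_-$.

Write $t=t_v(\delta)$ and $u=2Ht/3$. The instance has independent labels in two groups, with logits $u-b_q^+$ and $-u-b_q^-$. The $K$ prescribed offsets equal $H/3$. All other offsets have modulus at most $\log(4n^2)\le H/3$. Thus (A1) holds with $k=1$, and $Q\le8mn^{14}\le me^{H/2}$.

All but a fraction $10/n$ of the criteria have pass probability $\sigma(2Ht/3-H/3)$. Hence

$$V_v(v)\ge1-e^{-H/50},\qquad V_v(\delta)\le e^{-H/50}\quad\text{if }|t_v(\delta)|\le1/100. \tag{12}$$

**The law of the score.** Use (6) with $D=\min\{m,e^{H/100}\}$, and let $|t|\le\tau$. The characteristic function of the score is

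$$\varphi_t(\theta)=\prod_q\frac{1+e^{f_q+i\theta}}{1+e^{f_q}}.$$

For $|\theta|<\pi$, its logarithmic derivative is

$$\frac{\varphi_t'(\theta)}{\varphi_t(\theta)}=i\big[M_+(u+i\theta)+M_-(-u+i\theta)\big]. \tag{13}$$

First let $|\theta|\le\tau$. We have $\cosh u/\cos\theta\le\cosh(2H\tau/3)\cosh(2\tau)\le\cosh(H\tau)$, and therefore

$$\Big|\tanh\frac{\pm u+i\theta}2\Big|^2=\frac{\cosh u-\cos\theta}{\cosh u+\cos\theta}\le\tanh^2\frac{H\tau}2 .$$

By (8), the modulus of this hyperbolic tangent is at most $e^{-\gamma}$, where $\gamma=re^{-H/100}/4$. Since $1/(1-e^{-\gamma})\le1+1/\gamma$, the error in (10) is at most

$$\epsilon:=20Le^{H/100}e^{-n\gamma}.$$

The terms $Lu$ and $-Lu$ cancel in (13). Put $s_0=M_+(0)+M_-(0)$. Integrating (13) shows that a logarithm of $\varphi_t(\theta)$ is within $2\epsilon$ of $is_0\theta-L\theta^2$. The exponential is $1$-Lipschitz on the closed left half-plane, so

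$$\big|\varphi_t(\theta)-e^{is_0\theta-L\theta^2}\big|\le2\epsilon\qquad\text{for }|\theta|\le\tau.$$

Next, $|\varphi_t(\theta)|^2=\prod_q[1-2p_q(1-p_q)(1-\cos\theta)]$ is nonincreasing in $|\theta|$ on $[0,\pi]$. It follows that $|\varphi_t(\theta)|\le e^{-L\tau^2}+2\epsilon$ for $\tau\le|\theta|\le\pi$.

Both estimates also hold at $t=0$. Thus $|\varphi_t-\varphi_0|\le4\epsilon+2e^{-L\tau^2}$ on $[-\pi,\pi]$. Fourier inversion at the $Q+1$ possible scores yields

$$\mathrm{TV}(P_t,P_0)\le(Q+1)\big(2\epsilon+e^{-L\tau^2}\big).$$

Our parameters satisfy

$$n\gamma\ge\tfrac18e^{H/200}\Phi,\qquad L\tau^2\ge\frac{n^{11}\Phi}{5000}\ge\tfrac18e^{H/200}\Phi,$$

$$(Q+1)(40Le^{H/100}+1)\le m^2e^H\le e^{(H+2)\Phi}.$$

Consequently $\mathrm{TV}(P_t,P_0)\le e^{-\Phi}$ for $|t|\le\tau$. The theorem follows from (7) and (12). ∎

## D LOWER BOUND IN THEOREM 1

Take $\eta_0\le e^{-180}$. We distinguish two cases.

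**Case 1: $\log(1/\eta)\ge8+H/2$.** Use (6) with

$$D=\min\Big\{m,\ \frac{e^{H/5}}{180}\log\frac1\eta\Big\},\qquad\text{and set}\quad n=1+\lceil8De^{H/200}\rceil\le10De^{H/200}.$$

Put $a=H/2$ and $\kappa=\tanh(a/2)$. For $j=1,\dots,2n$, let

$$x_j=\kappa\cos(j\pi/n),\qquad f_j(\delta)=(-1)^{j+1}\big(a\,t_v(\delta)-2\operatorname{artanh}x_j\big).$$

These $Q=2n$ logits are affine and bounded by $H$. Give them rounded labels. With $w=\tanh(at_v(\delta)/2)\in[-\kappa,\kappa]$, the expected score is $n+\Gamma(w)$, where

$$\Gamma(w)=\frac12\sum_{j=1}^{2n}(-1)^{j+1}\frac{w-x_j}{1-x_jw}.$$

To evaluate this sum for $w\ne0$, put $\zeta=1/w$ and $y=\zeta/\kappa$. Then

$$\frac{w-x_j}{1-x_jw}=\zeta+\frac{1-\zeta^2}{\zeta-x_j}.$$

The numbers $\cos(j\pi/n)$ with even $j$ are the roots of $T_n-1$, counted with multiplicity. Those with odd $j$ are the roots of $T_n+1$. Hence

$$\sum_j\frac{(-1)^j}{y-\cos(j\pi/n)}=\frac{2T_n'(y)}{T_n(y)^2-1}=\frac{2n}{(y^2-1)U_{n-1}(y)},$$

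where $U_{n-1}$ is the Chebyshev polynomial of the second kind. It follows that

$$\Gamma(w)=\frac{1-w^2}{1-\kappa^2w^2}\cdot\frac{n\kappa}{U_{n-1}(1/(\kappa w))},\qquad\Gamma(0)=0. \tag{14}$$

The first factor lies in $[\frac12,1]$ for $|w|\le\kappa$. The roots of $U_{n-1}$ are symmetric and lie in $(-1,1)$, so $U_{n-1}(y)/y^{n-1}$ is nondecreasing on $[1,\infty)$. Its value at $1$ is $n$. Thus

$$0<\Gamma(\kappa)\le1,\qquad|\Gamma(w)|\le2(|w|/\kappa)^{n-1}\Gamma(\kappa).$$

For $|t_v(\delta)|\le\tau$, inequality (8) and the choice of $n$ now give

$$|\Gamma(w)|\le2e^{-2\Phi}\Gamma(\kappa)\le e^{-\Phi}\Gamma(\kappa). \tag{15}$$

In particular, the hypothesis of (7) holds.

We next bound $\Gamma(\kappa)$ from below. Define $\phi>0$ by $\cosh\phi=\kappa^{-2}=1+\sinh^{-2}(H/4)$. For $H\ge1$, we have $\phi\le\sqrt2/\sinh(H/4)\le8e^{-H/4}$ and $\kappa/2\ge1/9$. Since $U_{n-1}(\cosh\phi)\le ne^{n\phi}$, equation (14) gives

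$$\Gamma(\kappa)\ge\tfrac19\exp(-8ne^{-H/4}).$$

Use (15) and $\log(36n)\le4+H/4+ne^{-H/4}$. Every $\delta$ with $|t_v(\delta)|\le\tau$ then satisfies

$$V_v(v)-V_v(\delta)>\frac{\Gamma(\kappa)}{4n}\ge\exp\big(-4-H/4-90De^{-H/5}\big)\ge\eta .$$

By (7), attaining accuracy $\eta$ requires $N+1\ge\frac29e^{c_1\Phi_m(D)}$.

**Case 2: $\log(1/\eta)<8+H/2$.** If $\eta_0$ is small enough, this forces $H\ge H_0$, $8+H/2\le e^{H/200}$ and $1-2e^{-H/50}>\eta$. Theorem 2 gives $N+1\ge\frac29\exp\{c_1\Phi_m(e^{H/100})\}$. Moreover, $e^{H/100}\ge e^{H/200}\log(1/\eta)$.

By concavity of $\Phi_m$, both cases imply

$$N_{\rm score}+1\ge\frac29\exp\Big\{\frac{c_1}{180}\,\Phi_m\Big(e^{H/200}\log\frac1\eta\Big)\Big\}.$$

The value of $\Phi_m$ here is at least $\log m$, and $m\ge\log_2(1/\eta_0)$. Decreasing $\eta_0$ absorbs the remaining constants and proves the lower bound in (4). ∎

## E PROOFS OF THEOREM 3 AND PROPOSITION 1

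We first record a consequence of Lemma 3. Fix a function $g$ with $|g(t)|\le C_g|t|^j$ near $0$, where $j\ge1$. Suppose that $P_t$ is Bernoulli with mean $\frac12+g(t)$ for small $|t|$. When $|g(t)|\le1/4$,

$$\mathrm{KL}(P_0\|P_t)=-\tfrac12\log\big(1-4g(t)^2\big)\le3g(t)^2 .$$

Since $\mathbb EZ^{2j}=O(m^{-j})$, every sufficiently small fixed $\tau$ satisfies

$$\mathbb P\big(|t_v(\widehat\delta)|>\tau\big)\le2(N+1)e^{-m\tau^2/2}+O\big(\sqrt{N/m^j}\big). \tag{16}$$

**Proof of Theorem 3(a).** Choose $\lambda$ and $\epsilon\in(0,1]$, independently of $m$, such that $\sup_p\|p-\mathcal R_\lambda p\|_\infty+\epsilon\le\eta/2$. The map $\mathcal R_\lambda$ is affine, so the same bound holds for convex combinations. Lemma 1 gives the budget $O(md_D)=O(m^{D+1})$. ∎

**Proof of Theorem 3(b).** Let $\mathcal K$ be the set of finite convex combinations of the profiles $g_{p-1/2,s}$, over all $n$, all $p\in\mathcal P_n$ and all $s\in\{-1,1\}^n$. Its elements are polynomials bounded by $\frac12$ on $[-1,1]$. By (A3), $\mathcal K=-\mathcal K$.

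Let $Jg\in\mathbb R^{D+1}$ list the coefficients of $g$ through degree $D$. By (1) and (2),

$$\operatorname{res}_D(\mathcal P)=\inf_\lambda\sup_{g\in\mathcal K}\big\{g(1)-\lambda^\top Jg\big\}.$$

We follow the proof of Smolyak's lemma. The function $\psi(y)=\sup\{g(1):g\in\mathcal K,\ Jg=y\}$ is finite and concave on the symmetric convex set $J\mathcal K$. The origin lies in the relative interior of this set, so $\psi$ has a supergradient $\lambda$ there. Thus $g(1)-\lambda^\top Jg\le\psi(0)$ for all $g\in\mathcal K$, and

$$\psi(0)\ge\operatorname{res}_D(\mathcal P)>\eta .$$

We can therefore fix a polynomial $g\in\mathcal K$, independently of $m$, with $g(1)>\eta$ and $g(t)=O(|t|^{D+1})$ near $0$.

We next realize $g$ as an objective on $m$ factors. Take $p\in\mathcal P_n$ and $s\in\{-1,1\}^n$, and draw $i_1,\dots,i_n$ independently and uniformly from $[m]$. The signs $v_{i_l}\delta_{i_l}$ are independent with mean $t_v(\delta)$. Hence

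$$\mathbb E\,p(s_1v_{i_1}\delta_{i_1},\dots,s_nv_{i_n}\delta_{i_n})=\tfrac12+g_{p-1/2,s}\big(t_v(\delta)\big).$$

By (A2), this function of $\delta$ lies in the convex hull of $\mathcal P_m$. Taking convex combinations shows that $V_v=\frac12+g(t_v)$ lies there too.

Give $V_v$ Bernoulli rewards. For small fixed $\tau$, no configuration with $|t_v|\le\tau$ is $\eta$-optimal, because $g(0)=0$ and $g(1)>\eta$. By (16) with $j=D+1$, success probability $2/3$ requires $N=\Omega(m^{D+1})$. ∎

**Proof of Proposition 1.** We use cancellation over equally spaced angles, as in Diakonikolas et al. (2020). Put

$$\Gamma(u)=\sum_{q=1}^Q\Big[\sigma\Big(u\cos\frac{2\pi q}Q\Big)-\frac12\Big].$$

The sum $\sum_q\cos^j(2\pi q/Q)$ vanishes for odd $j<Q$ and equals $Q2^{1-Q}$ for $j=Q$. The function $\sigma-\frac12$ is odd, and all of its odd Taylor coefficients are nonzero. Thus $\Gamma$ is odd and vanishes to order exactly $Q$ at $0$. Choose $u_0\in[-1,1]$ with $\Gamma(u_0)>0$, and fix $0<\eta<\Gamma(u_0)/Q$.

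Give criterion $q$ the logit $u_0\cos(2\pi q/Q)\,t_v(\delta)^k$, and use rounded labels. These criteria satisfy (A1), and $V_v=\frac12+\Gamma(u_0t_v^k)/Q$. For small $|t|$, the variable $S-(Q-1)/2$ is Bernoulli with mean $\frac12+\Gamma(u_0t^k)$. For small fixed $\tau$, no configuration with $|t_v|\le\tau$ is $\eta$-optimal. Applying (16) with $j=kQ$ completes the proof. ∎
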